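# Reweighted Interacting Langevin Diffusions with Finitely Many Particles: a Sharp Criterion for Global Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Reweighted Interacting Langevin Diffusion (RILD) minimizes a function $V$ by moving $N$ Langevin particles, weighting them by fitness, and resampling when the weights become uneven. Its existing theory assumes infinitely many particles. We determine exactly when finitely many particles concentrate on the global minimum. We work in continuous time, without preconditioning, with noise $\sigma$ and fitness $-\varepsilon V$, in the limit $\kappa=\varepsilon/\sigma^2\to\infty$. Put $\beta=2/\sigma^2$, or $\beta=0$ for the gradient-free variant. The long-run average of the objective tends to $\min V$ for every periodic Morse function with distinct critical values if and only if

$$\min\Big\{\frac{\beta+\sqrt\kappa}{N},\ \frac{N+(N\kappa)^{1/3}}{\beta}\Big\}\to0 .$$

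The criterion is not monotone in $N$. For fixed $\varepsilon$, ensembles much smaller or much larger than $\sigma^{-2}$ always succeed, while ensembles of order $\sigma^{-2}$ can settle in a wrong well. When $\log N=o(\beta+\sqrt\kappa)$, we also prove that the logarithm of the time to leave a well has order $\beta+\min\{(N\kappa)^{1/3},\sqrt\kappa\}$.

## 1. Introduction

A sampler becomes an optimizer when its equilibrium concentrates at the minimizer of the objective. The standard example is the Langevin dynamics

$$dx_t=-\nabla V(x_t)\,dt+\sigma\,d\mathcal B_t ,\tag{1}$$

whose invariant law is proportional to $e^{-2V/\sigma^2}$. Small noise gives high accuracy, but the time to leave a local minimum then grows exponentially in $\sigma^{-2}$ (Freidlin & Wentzell, 2012).

Lyu et al. (2023) add a source term $W$, decreasing in $V$, to the Fokker–Planck equation of (1). Their RILD algorithm simulates the new equation with weighted particles, which are resampled whenever the largest weight exceeds a fixed multiple of the smallest. They argue by perturbation that the source term enlarges the spectral gap and sharpens the equilibrium. They also obtain concentration at the global minimum for a variant without gradients. These statements concern the mean-field equation, and the authors leave convergence with finitely many particles as an open problem.

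The approximation theory of particle methods does not settle this problem. It gives bounds uniform in time for a fixed model (Del Moral & Miclo, 2000; Rousset, 2006), also under adaptive resampling (Del Moral et al., 2012), but the constants deteriorate as $\sigma\to0$. Journel & Monmarché (2022) work at low temperature, for particles killed on leaving one metastable domain. The closest results on optimization are those of Cerf (1996; 1998) and Del Moral & Miclo (1999). For genetic algorithms on a finite set, they find a critical population size, independent of the noise, above which the global optimum is selected. One might expect the same for RILD, since both a single Langevin particle and the mean-field equation find the right minimum.

We show that this expectation is false. Between these two extremes lies a window of ensemble sizes in which RILD can choose the wrong well, and we locate the window exactly.

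Related mechanisms are known in population genetics. Small populations cross fitness valleys by successive fixations, and large ones by tunnelling (Weissman et al., 2009; Bovier et al., 2019). The outcome of adaptation can therefore depend on population size in unexpected ways (Jain et al., 2011; Ochs & Desai, 2015). Those works concern discrete types. Here the barriers are continuous, and the particles themselves set the resampling rate.

The paper makes three contributions.

- Theorem 4.1 gives a necessary and sufficient condition for global convergence, jointly in the noise, the selection strength and the ensemble size. It applies to the continuous-time, unpreconditioned algorithm of Section 3 on generic periodic objectives.
- Corollary 4.2 treats the two settings of Lyu et al. (2023). With gradients and fixed $\varepsilon$, the only bad scale is $N\asymp\sigma^{-2}$. Without gradients, convergence holds exactly when $N\sigma\to\infty$.
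- Theorem 4.3 determines the exponent of the escape time up to constant factors. It includes a cube-root regime in which the ensemble climbs the barrier collectively.

## 2. Preliminary

### 2.1 Overdamped Langevin dynamics

We work on a flat torus $\mathbb R^d/L\mathbb Z^d$, with $d$ and $L$ arbitrary. A function $V$ is **admissible** if it is a smooth Morse function with distinct critical values. This is a generic condition. The unique global minimizer is $x_*$, and $V_*=V(x_*)$.

After the time change $t\mapsto\sigma^2t$, the generator of (1) is

$$\mathcal L=\tfrac12\Delta-\tfrac\beta2\nabla V\cdot\nabla,\qquad\beta=2/\sigma^2 .$$

The Freidlin–Wentzell action is

$$A(x,y)=\inf\Big\{\tfrac14\int_0^s|\dot\psi+\nabla V(\psi)|^2:\ s>0,\ \psi\text{ Lipschitz},\ \psi_0=x,\ \psi_s=y\Big\}.$$

It is continuous and satisfies the triangle inequality. Time reversal gives

$$A(x,y)-A(y,x)=V(y)-V(x).\tag{2}$$

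The action vanishes along descending gradient lines, including those that start or end at critical points. Such a line leaves every critical point that is not a local minimum. Hence finitely many descending lines join any $x$ to a local minimum $a(x)$, and $A(x,a(x))=0$.

For local minima $a\ne b$, let $H(a,b)$ be the least $v$ such that $a$ and $b$ lie in one component of $\{V\le v\}$.

### 2.2 The reweighted mean-field equation

Take the source term $W=-\varepsilon V$ and the identity preconditioner. In the same time unit, the normalized equation of Lyu et al. (2023) is

$$\partial_tp_t=\mathcal L^\dagger p_t-\kappa\Big(V-\int Vp_t\Big)p_t,\qquad\kappa=\varepsilon/\sigma^2 .$$

## 3. RILD with Finitely Many Particles

### 3.1 Continuous process

Fix a threshold $\Theta>1$ and put $\theta=\log\Theta$. A state consists of $N\ge2$ positions $X^i$ and positive weights $w^i$, with $\sum_iw^i=1$ and $\max_iw^i/\min_iw^i<\Theta$. Write $\eta=\sum_iw^i\delta_{X^i}$. With independent Brownian motions $B^i$, the state evolves by

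$$dX^i_t=-\tfrac\beta2\nabla V(X^i_t)\,dt+dB^i_t,\qquad \dot w^i_t=-\kappa\,w^i_t\big(V(X^i_t)-\eta_t(V)\big).\tag{3}$$

When $\max_iw^i/\min_iw^i$ reaches $\Theta$, the positions are replaced by $N$ independent draws from $\eta$, and the weights are reset to $1/N$. This is the continuous-time form of Algorithm 1 of Lyu et al. (2023) with $C=I$.

### 3.2 Gradient-free variant

Deleting the drift amounts to setting $\beta=0$ in (3). We therefore regard $\beta\ge0$, $\kappa$ and $N$ as independent parameters. Throughout, they vary along a sequence with $\kappa\to\infty$, while $\Theta$ and $V$ stay fixed.

We call the sequence **globally convergent** if, for every admissible $V$ on every flat torus,

$$\sup_{\text{initial states}}\ \limsup_{t\to\infty}\ \frac1t\int_0^t\mathbb E\,\eta_s(V)\,ds\ \longrightarrow\ V_* .$$

Time tends to infinity first, so running the algorithm longer cannot repair a failure.

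## 4. Theoretical Properties

All proofs are in Appendix A.

### 4.1 The criterion for global convergence

**Theorem 4.1.** *A sequence $(\beta,\kappa,N)$ with $\kappa\to\infty$ is globally convergent if and only if*

$$\min\Big\{\frac{\beta+\sqrt\kappa}{N},\ \frac{N+(N\kappa)^{1/3}}{\beta}\Big\}\to0,\tag{4}$$

*where the second ratio is infinite if $\beta=0$.*

*If (4) fails, there are a subsequence and an admissible $V$ on a circle with the following property. Uniformly in the initial state, the expected long-run fraction of time at which some particle satisfies $V<V_*+1$ tends to zero.*

Substituting the original parameters into (4) gives the following.

**Corollary 4.2.**

1. *With gradients, fixed $\varepsilon>0$ and $\sigma\to0$, RILD is globally convergent if and only if $|\log(N\sigma^2)|\to\infty$.*
2. *Without gradients, with fixed $\varepsilon>0$ and $\sigma\to0$, it is globally convergent if and only if $N\sigma\to\infty$.*
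3. *With gradients, let $\sigma\to0$, $\varepsilon\asymp\sigma^{-2s}$ and $N\asymp\sigma^{-2r}$, where $r,s\ge0$. Global convergence fails exactly when*
$$\min\{1,\,2-s\}\le r\le\max\{1,\,(1+s)/2\}.$$

The failure in the first case has a simple heuristic explanation. Resampling occurs at a fixed weight ratio. Handing the whole ensemble to a worse particle therefore costs a factor exponential in $N$, whatever the difference in $V$. A staircase of small wells charges this price many times, while a single cliff charges it once. When $N\asymp\sigma^{-2}$, these charges can reverse the ranking of two wells.

### 4.2 The time to cross a barrier

Put

$$\Gamma=\min\{(N\kappa)^{1/3},\ \sqrt\kappa\}.$$

**Theorem 4.3.** *Let $a$ be a local minimum of an admissible $V$, and let $U$ be a nonempty open set with $a\notin\overline U$. Start all particles at $a$, and let $\tau_U$ be the first time that a particle enters $U$. There are $c,C>0$, depending only on $V,a,U,\Theta$, such that*

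$$\mathbb P\big(e^{c(\beta+\Gamma)}\le\tau_U\le e^{C(\beta+\Gamma)}\big)\to1$$

*whenever $\kappa\to\infty$ and $\log N=o(\beta+\sqrt\kappa)$.*

Here $\beta$ is the Arrhenius scale, and $\sqrt\kappa$ is the tunnelling scale of the operator $-\frac12\Delta+\kappa V$ (Simon, 1984).

The third scale can be guessed as follows. Sending one particle a distance $r$ uphill costs about $\sqrt\kappa\,r^{3/2}$ in the exponent. Handing the ensemble to it costs about $N$. The cost per unit length is smallest at $r\asymp(N^2/\kappa)^{1/3}$, where it has order $(N\kappa)^{1/3}$.

For the gradient-free variant with fixed $\varepsilon$, the theorem gives $\log\tau_U\asymp N^{1/3}\sigma^{-2/3}$ for $N\le1/\sigma$. Two particles thus cross a barrier superpolynomially faster than $1/\sigma$ particles.

## 5. Conclusion

In the setting of Section 3, RILD converges globally in two regimes. In one, the ensemble is so large that it almost never loses a good region. In the other, selection is too weak to change the Langevin exponents. Every other scaling fails on some one-dimensional objective.

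The negative results are worst-case statements, and a particular objective may be solved inside the window. We have not treated covariance preconditioning or time discretization, and we have not identified the constants in Theorem 4.3.

## A. Proofs

Constants $c,C$ may change from line to line, but never depend on $\beta,\kappa,N$ or the initial state. Constants $c_\Theta,C_\Theta$ depend only on $\Theta$. "Eventually" and $o(\cdot)$ refer to the parameter sequence. Every estimate is uniform over the initial states it allows, so the strong Markov property lets us apply it at stopping times.

### A.1 Basic estimates

The *height* of particle $i$ is $V(X^i)$. Let $Y_t$ be the largest height, and let $D_t$ be the difference between the largest and smallest heights. Neither increases at a resampling.

Put $\omega=\log(\max_iw^i/\min_iw^i)\in[0,\theta]$. Then

$$\frac1{\Theta N}\le w^i\le\frac\Theta N,\qquad1-w^i\ge\frac1{2\Theta},\qquad|\dot\omega|\le\kappa D .$$

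In particular, $[0,t]$ contains at most $1+\frac\kappa\theta\int_0^tD$ resamplings, so the process is well defined.

Resampling is unbiased. Hence, for $f\in C^2$,

$$\eta_t(f)-\int_0^t\big[\eta_s(\mathcal Lf)-\kappa\operatorname{Cov}_{\eta_s}(V,f)\big]ds\quad\text{is a martingale}.\tag{5}$$

Here

$$\operatorname{Cov}_\eta(V,f)=\sum_{i<j}w^iw^j\big(V(X^i)-V(X^j)\big)\big(f(X^i)-f(X^j)\big),$$

which is nonnegative if $f$ is a nondecreasing function of $V$. Suppose that $\chi$ is such a function and vanishes on $\{V\le v+\epsilon\}$, and that $0\le\psi\le1$ vanishes on $\{V>v\}$. Then

$$\operatorname{Cov}_\eta(V,\chi)\ge\epsilon\,\eta(\psi)\,\eta(\chi).\tag{6}$$

Each particle has a continuous ancestral *line*. For a vector field $h$ with $|h|\le G$, let $M^i_t$ be the integral $\int h(X)\cdot dB$ along the line of particle $i$. Let $\mathcal N_t$ count the resamplings. Since $w^i\le\Theta/N$, the process

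$$\Theta^{-\mathcal N_t}\sum_ie^{\lambda M^i_t-\lambda^2G^2t/2}$$

is a supermartingale. The maximal inequality, optimized in $\lambda$, gives

$$\mathbb P\big(\exists t\le s:\ \mathcal N_t\le j,\ \max_i|M^i_t|\ge r\big)\le2N\Theta^je^{-r^2/(2G^2s)} .\tag{7}$$

This remains true if the particles have other adapted drifts.

### A.2 An exponential Lyapunov function

The next functional subtracts a multiple of the variance from the mean. The multiple decreases as the weights approach the threshold, and its reset pays for the noise of resampling. Put

$$c_1=\min\{1,\theta\}/16,\qquad c_0=c_1/(6\Theta^2).$$

**Lemma A.1.** *Let $f=F(V)$, where $F\in C^2$ and $0\le F'\le1$. Let $R>0$ and $0<\lambda\le c_0N/R$. Define*

$$\Phi=\eta(f)-k\operatorname{Var}_\eta f,\qquad k=k_0(4-3\omega/\theta),\qquad k_0=c_1/R .$$

*While $D\le R$, a resampling does not increase $e^{\lambda\Phi}$ in conditional mean. Between resamplings, its drift is at most*

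$$\lambda e^{\lambda\Phi}\Big[\sum_iw^i\zeta_i\,\mathcal Lf(X^i)-\frac{c_0}R\,\eta(|\nabla f|^2)-\frac\kappa4\operatorname{Var}_\eta f\Big],\qquad\zeta_i\in[\tfrac12,\tfrac32].$$

*Proof.* Write $z=f-\eta(f)$ and $\nu=\operatorname{Var}_\eta f$. We have $|z|\le R$ on the ensemble, and $kR\le1/4$.

*Reweighting.* The pair formula for the covariance gives

$$\operatorname{Cov}(V,f)\ge\nu,\qquad|\operatorname{Cov}(V,z^2)|\le2R\operatorname{Cov}(V,f).$$

Also $|\dot k|\le3\kappa/16$. Reweighting therefore changes $\Phi$ at rate at most

$$\big(-1+\tfrac12+\tfrac3{16}\big)\kappa\operatorname{Cov}(V,f)\le-\kappa\nu/4 .$$

*Motion.* The first derivative of $\Phi$ in the variable $f(X^i)$ is $w^i\zeta_i$, where $\zeta_i=1-2kz(X^i)$. The second is $-2kw^i(1-w^i)$. By Itô's formula, the motion contributes

$$\sum_iw^i\zeta_i\mathcal Lf(X^i)+\sum_iw^i|\nabla f(X^i)|^2\Big(\frac\lambda2w^i\zeta_i^2-k(1-w^i)\Big)$$

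to the bracket. The last factor is at most $\frac{3k_0}{16\Theta}-\frac{k_0}{2\Theta}\le-c_0/R$.

*Resampling.* The values $z_1,\dots,z_N$ of $z$ at the new particles are independent and centered, with variance $\nu$. The coefficient $k$ jumps from $k_0$ to $4k_0$. Since $(N-1)/N\ge1/2$, the jump of $\Phi$ is at most

$$k_0\nu+\binom N2^{-1}\sum_{i<j}h(z_i,z_j),\qquad h(z_1,z_2)=\frac{z_1+z_2}2-k_0(z_1-z_2)^2 .$$

We have $\mathbb Eh=-2k_0\nu$, $|h|\le2R$ and $\mathbb Eh^2\le2\nu$.

Following Hoeffding (1963), write the average over pairs as an average of means over $m=\lfloor N/2\rfloor$ disjoint pairs. By Jensen's inequality, its exponential moment of order $\lambda$ is at most $(\mathbb Ee^{sh})^m$, where $s=\lambda/m\le k_0/2$. Finally,

$$\mathbb Ee^{sh}\le1-2sk_0\nu+2s^2\nu\le e^{-sk_0\nu}.$$

This cancels the factor $e^{\lambda k_0\nu}$. $\square$

Fix a nonincreasing $C^2$ function $\varphi$ with $|\varphi'|\le4$, such that $\varphi(s)=1$ for $s\le0$ and $\varphi(s)=(1-s)_+^3$ for $s\ge1/2$. A compact interval of heights is *regular* if it contains no critical value.

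**Lemma A.2.** *Let $[v,v+\ell]$ be regular, and suppose that $\Delta V\le(\beta+1/\ell)|\nabla V|^2$ on $\{v\le V\le v+\ell\}$. Put $\phi=\varphi((V-v)/\ell)$. The following hold eventually.*

*(a) If some particle has height at most $v$, then $\eta(\phi)$ reaches $[1/16,1]$ within time $C\log N$ with probability at least $1/(2\Theta N)$.*

*(b) Let $R\ge\ell$ and $\eta_0(\phi)\ge1/16$. The probability that $\eta(\phi)$ reaches $[0,1/64]$ by time $t$, and before $D$ exceeds $R$, is at most*

$$C(1+t)\exp\Big(-\frac{c_0N\ell}{128R}\Big).$$

*Proof.* The drift part of $\mathcal L\phi$ is nonnegative, so $\mathcal L\phi\ge-C$. Where $0<\phi=u^3\le1/8$, the hypothesis gives

$$\mathcal L\phi\ge\ell^{-2}|\nabla V|^2\big(3u-\tfrac32u^2\big)\ge c\phi .$$

Moreover, $\eta(\phi)\le1/16$ implies $\operatorname{Var}_\eta\phi\ge\eta(\phi>1/8)/256$.

(a) We have $-\operatorname{Cov}(V,\phi)\ge\frac\ell4\operatorname{Var}\phi$. For large $\kappa$, (5) therefore shows that $e^{-ct}\eta_t(\phi)$ is a submartingale until the hitting time $\tau$. Hence $1/(\Theta N)\le\mathbb P(\tau\le t)+e^{-ct}$.

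(b) Apply Lemma A.1 with $f=\frac\ell4(1-\phi)$ and $\lambda=c_0N/R$. Then $\Phi=\frac\ell4(1-\Psi)$, where $\eta(\phi)\le\Psi\le\frac{17}{16}\eta(\phi)$. Put $\mu=\lambda\ell/4$.

For large $\kappa$, the drift of $e^{-\mu\Psi}$ is nonpositive when $\eta(\phi)\le1/16$. Otherwise it is at most $C\mu e^{-\mu/16}$. By optional stopping, the probability in question is at most

$$(1+C\mu t)\,e^{-\mu/16+17\mu/1024}\le C(1+t)e^{-\mu/32}.\qquad\square$$

### A.3 Moving a marked particle

We use a change of measure along one line, in the spirit of Lyons et al. (1995). Mark a particle, and call its descendants its *family*. At a resampling, the mark passes to the first child of the marked particle, or to particle 1 if there is none.

If the family has $j$ members, call a resampling *favourable* when the marked particle has a child and the family has at least $j'=\min\{2j,N\}$ children.

To bound the probability of this event, take $j'$ disjoint groups of $\lfloor N/j'\rfloor$ draws. Each group hits the family with probability at least $1-e^{-1/(4\Theta)}$. Given which draws hit the family, the first of them picks the marked particle with probability at least $1/(\Theta j)$. A resampling is thus favourable with probability at least $e^{-C_\Theta j}$. If $j=N$, the probability is also at least $1-e^{-1/\Theta}$.

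Along favourable resamplings, the family sizes below $N$ sum to at most $2N$. We obtain the following.

**(F)** *Conditioning each of at most $N$ successive resamplings to be favourable changes the law by a density of at most $e^{C_\Theta N}$. After $\lceil\log_2N\rceil$ of them, the family is the whole ensemble.*

Only the conditional laws of the draws change, so the $B^i$ remain independent Brownian motions.

**Lemma A.3.** *Fix $r>0$ and $G\ge\max\{1,\|\nabla V\|_\infty,\operatorname{osc}V\}$. Suppose that a particle starts at $x$. Let $p$ be the probability that some particle comes within distance $r$ of $y$ by time 1.*

*(a) Fix $\ell\ge1$. Eventually $p\ge e^{-C\ell(\beta+\Gamma)}$ whenever $\operatorname{dist}(x,y)\le\ell$, where $C$ depends only on $\Theta$ and $G$.*

*(b) If $\Gamma=o(\beta)$, then $p\ge e^{-\beta(A(x,y)+o(1))}$, uniformly in $x$ and $y$.*

*Proof.* Let $\gamma:[0,t]\to\mathbb R^d$ satisfy $\gamma_0=0$ and $|\dot\gamma|\le u$, where $u\ge\beta G$ and $Gu\ge\|\Delta V\|_\infty$. Extend $\dot\gamma$ by zero after time $t$. Let $\mathbb P'$ be the law under which the marked particle has drift $\dot\gamma$.

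We define a law $\mathbb Q$ by also conditioning the resamplings, in such a way that the marked line survives. Under $\mathbb Q$, this line is $\xi=x+\gamma+B$ for a Brownian motion $B$. By Girsanov's theorem, the change of drift contributes

$$I=\tfrac12\,\mathbb E\int_0^t\big|\dot\gamma+\tfrac\beta2\nabla V(\xi)\big|^2$$

to the relative entropy on $[0,t]$.

*The case $N\ge\sqrt\kappa$.* Here $\Gamma=\sqrt\kappa$. Condition each resampling only on the marked particle having a child. Counting the resamplings gives

$$\mathrm{KL}(\mathbb Q\,|\,\mathbb P)\le I+C_\Theta(1+G\Gamma^2t).\tag{8}$$

*The case $N<\sqrt\kappa$.* Here $N\le\Gamma$ and $\Gamma^3=N\kappa$. Group the resamplings into phases of $N$ each. At the start of each phase, reset the family to the marked particle alone. Condition all resamplings to be favourable.

Put $T^2=N\theta/(7\kappa Gu)$, and suppose that two consecutive phases together last at most $T$. During the second phase, all particles descend from one particle alive at the start of the first.

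Suppose also that the martingale part of the height stays within $GuT$ along every line. Then each height changes by at most $3GuT$, so $D\le6GuT$ during the second phase. Its $N$ resamplings require $N\theta\le6\kappa GuT^2$, which is false.

By (7) under $\mathbb P'$ and by (F), a pair of phases therefore lasts at most $T$ with conditional $\mathbb Q$-probability at most $e^{C_\Theta N-u^2T/2}$. This is at most $1/2$ if $u^3\ge C_\Theta G\Gamma^3$. The expected number of pairs started by time $t$ is then at most $2(1+t/T)$. Hence

$$\mathrm{KL}(\mathbb Q\,|\,\mathbb P)\le I+C_\Theta\big(\Gamma+t\sqrt{G\Gamma^3u}\big).\tag{9}$$

*Conclusion.* We use the entropy inequality

$$\log\mathbb P(E)\ge-\frac{\mathrm{KL}(\mathbb Q\,|\,\mathbb P)+\log2}{\mathbb Q(E)},$$

with $E$ the event in the statement. In both applications $t\to0$, so $\mathbb Q(E)\to1$.

For (a), take a straight path, $u=C_\Theta G(\beta+\Gamma)$ and $t=\ell/u$. Then $I\le2u\ell$, and (8) and (9) are at most $C\ell(\beta+\Gamma)$.

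For (b), take a path $\psi$ that nearly attains $A(x,y)$, and set $\gamma_s=\psi_{\beta s/2}-x$. Then $t=O(1/\beta)$ and we may take $u\asymp\beta$. The ratio $I/\beta$ tends to the action of $\psi$, and the other terms in (8) and (9) are $o(\beta)$. The same $\gamma$ serves all nearby pairs $(x,y)$ with an arbitrarily small loss, so compactness gives uniformity. $\square$

### A.4 Upper bounds on climbing probabilities

**Lemma A.4.** *Suppose that $\beta\to\infty$.*

*(a) Let $[v,v']$ be regular and let $\epsilon>0$ be small. There is a smooth nondecreasing function $\chi$ of $V$, equal to 0 below $v$ and to 1 above $v'$, with $\mathcal L\chi\le Ce^{-\beta(v'-v-3\epsilon)}$. If $Y_0\le v$, then*

$$\mathbb P\big(\sup_{s\le t}Y_s\ge v'\big)\le CNt\,e^{-\beta(v'-v-3\epsilon)} .$$

*(b) If $N,t\le e^{o(\beta)}$, this probability is at most $e^{-\beta(v'-v-o(1))}$, whether or not the interval is regular.*

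*Proof.* Choose $C_0$ with $\Delta V\le C_0|\nabla V|^2$ on $\{v\le V\le v'\}$. Let $\varpi$ be a smooth bump that rises from 0 to 1 on $[v,v+\epsilon]$ and returns to 0 on $[v'-\epsilon,v']$.

Take $\chi=F(V)$ with $F'(y)=Z^{-1}\varpi(y)e^{(\beta-C_0)y}$, where $Z$ normalizes the integral. Then

$$\mathcal L\chi\le\tfrac12|\nabla V|^2Z^{-1}\varpi'(V)e^{(\beta-C_0)V},\qquad Z\ge\epsilon\,e^{(\beta-C_0)(v'-2\epsilon)}.$$

This bounds $\mathcal L\chi$. When $Y$ reaches $v'$ we have $\eta(\chi)\ge1/(\Theta N)$, so (5) proves (a).

For (b), remove small neighbourhoods of the critical values. The process $Y$ has no upward jumps, so it must cross the remaining intervals in turn. Multiply the bounds from (a). $\square$

For the next two results, $\Omega$ is a component of $\{V<v_1\}$ on which $|\nabla V|\le G$. All particles start in $\Omega$, and $\tau_\Omega$ is the first time that one of them leaves it.

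**Lemma A.5.** *There is $c_2=c_2(\Theta)>0$ with the following property. Let $r>0$, $n\ge1$ and $s=n/(\kappa r)$. Assume that*

$$D_0\le r,\qquad s\sup_\Omega|\mathcal LV|\le r/200,\qquad G^2sn\le c_2r^2 .$$

*Outside an event of probability $C_\Theta Ne^{-c_\Theta n}$, no line changes its height by $r/100$ up to time $s\wedge\tau_\Omega$, and either $\tau_\Omega\le s$ or $D_s\le0.7r$.*

*Proof.* Until a line has changed its height by $r/100$, we have $D\le1.02r$. There are then at most $1+1.02n/\theta$ resamplings by time $s$. For small $c_2$, (7) bounds the probability of such a change by $2\Theta Ne^{-n}$. Stop at that change or at $\tau_\Omega$.

Place the initial heights in an interval of length $r$. Call a particle *low* or *high* if its initial ancestor lies in the bottom or top third of this interval. If either class is extinct at time $s$, then $D_s\le0.7r$. Stop also at such an extinction.

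Let $L_t$ and $U_t$ be the total weights of the low and high classes. Let $g^L_t$ and $g^U_t$ be the time integrals of their logarithmic growth rates under reweighting. The heights of the two classes differ by at least $0.3r$. If we reach time $s$ without stopping, then $g^L_s-g^U_s\ge0.3n$. Hence $g^U_s\le-0.1n$ or $g^L_s\ge0.2n$.

The process $Ue^{-g^U}$ is a nonnegative martingale, and $U_s\ge1/(\Theta N)$. The first alternative thus has probability at most $\Theta Ne^{-0.1n}$.

For the second, note that a resampling multiplies $L$ by $\rho=K/\mu$, where $K\sim\mathrm{Bin}(N,L)$ and $\mu=NL$. For $K\ge1$,

$$\frac1K\le\min\Big\{\frac2{K+1},\ \frac1{K+1}+\frac3{(K+1)(K+2)}\Big\}.$$

Also $\mathbb E\frac1{K+1}\le\mu^{-1}$ and $\mathbb E\frac1{(K+1)(K+2)}\le\mu^{-2}$. For $0<\alpha<1$, Hölder's inequality gives

$$\mathbb E[\rho^{-\alpha};K\ge1]\le\mathbb P(K\ge1)^{1-\alpha}\min\{2,\,1+3/\mu\}^\alpha .$$

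If $\mu\ge30/\theta$, this is at most $e^{\alpha\theta/10}$.

If $\mu<30/\theta$, then $\mathbb P(K=0)=(1-L)^N\ge c_\Theta$. Indeed, either $L\le1/2$ and $(1-L)^N\ge e^{-2\mu}$, or $N<60/\theta$ and $1-L\ge U\ge1/(\Theta N)$. For a small $\alpha=\alpha(\Theta)$, the bound $e^{\alpha\theta/10}$ therefore holds in this case too.

Consequently the product $\prod_j\rho_j^{-\alpha}e^{-\alpha\theta/10}$ over the resamplings, set to zero when the low class dies, is a supermartingale. On the second alternative,

$$\prod_j\rho_j=L_se^{-g^L_s}/L_0\le\Theta Ne^{-0.2n}.$$

The supermartingale is then at least $e^{0.09\alpha n}/(C_\Theta N)$, and Markov's inequality finishes the proof. $\square$

**Proposition A.6.** *Let $v_0<v_1$ and $0<\varrho\le1$, and suppose that $|\nabla V|\ge\varrho G$ on $\Omega\cap\{V\ge v_0\}$. There is $\Lambda=\Lambda(\Theta,\varrho)$ with the following property. For $\log(eN)\le n\le N$, put*

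$$R=\Lambda(nG)^{2/3}\kappa^{-1/3},\qquad\lambda=\frac{c_0n}R=\frac{c_0}\Lambda(n\kappa)^{1/3}G^{-2/3}.$$

*If $\beta G^{2/3}\le(n\kappa)^{1/3}$ and $R\sup_\Omega|\Delta V|\le c_0\varrho^2G^2/2$, then*

$$\mathbb P(\tau_\Omega\le t)\le e^{C_\Theta n}\Big[e^{-\lambda(v_1-Y_0)}+(1+\kappa Rt)\,e^{-\lambda(v_1-v_0)}\Big].$$

*Proof.* **Step 1: reducing the spread.** For $j\ge0$, set

$$r_j=0.7^{-j}R/2,\qquad n_j=0.7^{-j/2}\Lambda n,\qquad s_j=\frac{n_j}{\kappa r_j}=0.7^{j/2}s_0 .$$

Then $T:=\sum_js_j\le7s_0$ and $G^2s_0/R^2=2/(\Lambda^2n)$. The hypotheses give $|\mathcal LV|\le\Lambda nG^2/R$ on $\Omega$.

For large $\Lambda$, Lemma A.5 therefore applies to every pair $(r_j,n_j)$. Since $N\le e^n$, the exceptional probabilities sum to at most $p=e^{-c_\Theta\Lambda n}$.

Call a state *tight* if $D\le R/2$. Fix $J\ge1$ with $r_J\ge\operatorname{osc}V$. An *attempt* runs the process for the successive times $s_J,\dots,s_1$. It lasts at most $T$, and it ends in a tight state or an exit with probability at least $1-p$.

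A *cycle* starts from a tight state, runs for time $s_0$, and then makes attempts until the state is tight. It is cut short at $\tau_\Omega$. A preliminary cycle, made only of attempts, handles the initial state. The length $\varsigma$ of any cycle satisfies $\mathbb P(\varsigma>jT)\le p^j$.

**Step 2: a bound valid for every cycle.** Put $q=9n^2G^2/R^2$. For large $\Lambda$ we have $qT\le n$ and $\mathbb Ee^{q\varsigma}\le2e^n$. By (5), $e^{-qt}\eta_t(e^{4\lambda V})$ is a supermartingale until $\tau_\Omega$. The Cauchy–Schwarz inequality gives

$$\mathbb Ee^{2\lambda(Y_\varsigma-Y_0)}\le(\Theta N)^{1/2}(\mathbb Ee^{q\varsigma})^{1/2}\le e^{C_\Theta n}.\tag{10}$$

**Step 3: the supermartingale.** Take $f=V$ in Lemma A.1. In a tight state, $Y-R\le\Phi\le Y$. Let $\Phi_j$ be the value of $\Phi$ at the end of cycle $j$, where cycle 0 is the preliminary one. Set $\Phi_j=v_1$ after an exit.

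Suppose that $v_0+R\le\Phi_j\le v_1-2R$. With probability at least $1-p$, no line changes its height by $R/200$ during the next $s_0$ time units, and the cycle ends at that time. On this event $D\le R$, and all heights stay in $(v_0,v_1)$. The bracket in Lemma A.1 is then at most $-c_0\varrho^2G^2/(2R)$.

On the complementary event, use (10) and the Cauchy–Schwarz inequality. We obtain

$$\mathbb E\big[e^{\lambda(\Phi_{j+1}-\Phi_j)}\,\big|\,\text{past}\big]\le e^{-c_0^2\varrho^2/\Lambda^2}+\sqrt p\,e^{C_\Theta n}\le1$$

for $\Lambda$ large enough.

If instead $\Phi_j<v_0+R$, then (10) bounds the conditional mean of $e^{\lambda\Phi_{j+1}}$ by $e^{\lambda v_0+C_\Theta n}$.

Stop at the first index $\iota$ with $\Phi_\iota\ge v_1-2R$. Then

$$\mathbb Ee^{\lambda\Phi_{j\wedge\iota}}\le e^{C_\Theta n}\big(e^{\lambda Y_0}+je^{\lambda v_0}\big).$$

An exit by time $t$ implies $\iota\le1+t/s_0\le1+\kappa Rt$. Since $\lambda R\le n$, Markov's inequality gives the claim. $\square$

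**Proof of Theorem 4.3.** By Lemma A.3(a), $U$ is reached in each unit of time with conditional probability at least $e^{-C(\beta+\Gamma)}$. This gives the upper bound.

For the lower bound, choose $v_1>V(a)$ so close to $V(a)$ that the closure of the component $\Omega\ni a$ avoids $U$ and all other critical points. Put $v_0=(V(a)+v_1)/2$, and fix $G$ and $\varrho$ accordingly. Let $\epsilon\in(0,1)$ be small and fixed. We split the sequence in two.

Suppose that $\beta G^{2/3}\le\epsilon^{1/3}\Gamma$. Then $\log N=o(\sqrt\kappa)$. Take $n=\min\{N,\epsilon\sqrt\kappa\}$, so that

$$(n\kappa)^{1/3}\ge\epsilon^{1/3}\Gamma,\qquad R\le\Lambda(\epsilon G)^{2/3}.$$

For small $\epsilon$, Proposition A.6 eventually applies, and $C_\Theta n\le\lambda(v_1-v_0)/4$. Since $\lambda\ge c\Gamma$ and $\log\kappa=o(\Gamma)$, we get $\mathbb P(\tau_\Omega\le e^{c\Gamma})\to0$.

Otherwise $\Gamma\le C\beta$. Then $\log N=o(\beta)$, because either $N\le\Gamma$ or $\Gamma=\sqrt\kappa$. Lemma A.4(a) gives $\mathbb P(\tau_\Omega\le e^{c\beta})\to0$. $\square$

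### A.5 Transitions between wells

In this subsection we assume

$$\Gamma=o(\beta),\qquad N=O(\beta).\tag{11}$$

Fix $\delta>0$ such that distinct critical values differ by more than $3\delta$. For a local minimum $a$, let $B_a(s)$ be the component of $\{V\le V(a)+s\}$ containing $a$. Let $E_a$ be the set of states with all particles in $B_a(\delta)$, and let $E=\bigcup_aE_a$.

**Lemma A.7.** *Under (11), the following hold eventually.*

*(a) If a particle lies in $B_a(\delta/2)$, then with probability at least $1/(2\Theta N)$ we have $Y\le V(a)+\delta$ at some time up to $N^2$.*

*(b) If a particle lies in $B_a(\delta/2)$, then $E_a$ is reached within time $e^{o(\beta)}$ with probability at least $e^{-C_\Theta N}$.*

*(c) From every state, $E$ is reached within time $e^{o(\beta)}$ with probability at least $1-e^{-\beta^2}$.*

*Proof.* (a) Choose two disjoint regular intervals inside $(V(a)+\delta/2,\,V(a)+\delta)$. Let $\chi_1$ and $\chi_2$ be the functions of Lemma A.4(a) for the lower and the upper one. Put $t=N^2$. By (5) and (6),

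$$\mathbb E\,\eta_s(1-\chi_1)\ge\frac1{\Theta N}-te^{-c\beta}\quad(s\le t),\qquad\mathbb E\int_0^t\eta_s(1-\chi_1)\,\eta_s(\chi_2)\,ds\le\frac C\kappa .$$

Before the hitting time $\tau$ we have $\eta(\chi_2)\ge1/(\Theta N)$. Averaging over $s$ gives

$$\mathbb P(\tau\le t)\ge\frac1{\Theta N}-te^{-c\beta}-\frac{CN}{\kappa t}=\frac{1-o(1)}{\Theta N}.$$

(b) Mark the particle, and condition the next $J=\lceil\log_2N\rceil$ resamplings to be favourable.

For a fixed sequence $(i_0,\dots,i_{J-1})$, consider the diffusion that starts at $X^{i_0}_0$ and is driven by $B^{i_j}$ after the $j$-th resampling, keeping the last Brownian motion forever. By Lévy's characterization, it has generator $\mathcal L$. There are $N^J=e^{o(\beta)}$ such diffusions. Every line agrees with one of them up to the $J$-th resampling.

The proofs of Lemmas A.3(b) and A.4 also apply to a single diffusion without resampling. Hence there is $t_*=e^{o(\beta)}$ such that, except with probability $e^{-c\beta}$, a diffusion enters some $B_b(\delta/2)$ by time $t_*$, and from its first such entrance stays in $B_b(\delta)$ until time $t_*+J$. By a union bound, all $N^J$ diffusions behave in this way with probability tending to one. Work on this event.

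If $J$ resamplings occur by time $t_*+J$, the marked family fills the ensemble, and $E_a$ is reached.

Otherwise some unit interval in $[t_*,t_*+J]$ contains no resampling. During it, the marked particle is in $B_a(\delta)$, and every other particle stays in some $B_b(\delta)$. If $b\ne a$, the ratio of their weights changes by a factor of at least $e^{\kappa\delta}>\Theta^2$, which is impossible. So $E_a$ is reached in this case too. Property (F) removes the conditioning.

(c) Use Lemma A.3(b) to move a particle from $x$ into $B_a(\delta/2)$, where $a=a(x)$. Then apply (a). This succeeds with probability $e^{-o(\beta)}$.

If the resulting state is not in $E_a$, some particle $x'\notin B_a(\delta)$ has height at most $V(a)+\delta$. Then $a(x')\ne a$, and hence $V(a(x'))<V(a)$. Repeat with $x'$.

There are finitely many minima, so $E$ is reached within time $e^{o(\beta)}$ with probability $e^{-o(\beta)}$. Repeating this trial proves the claim. $\square$

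Choose $T=e^{o(\beta)}$ larger than one plus each of the times in Lemma A.7. Let $\tau_0$ be the first visit to $E$, and let $\tau_{k+1}$ be the first visit at or after $\tau_k+T$. Set $Z_k=a$ if the state at time $\tau_k$ lies in $E_a$.

A step lasts more than $(1+j)T$ with conditional probability at most $e^{-j\beta^2}$. On $\{Z_k=a\}$, and for $b\ne a$,

$$e^{-\beta(A(a,b)+o(1))-C_\Theta N}\le\mathbb P(Z_{k+1}=b\mid\text{past})\le e^{-\beta(H(a,b)-V(a)-\delta-o(1))}.\tag{12}$$

For the lower bound, Lemmas A.3(b) and A.7(b) lead to $E_b$ within time $T$. By Lemma A.4, all particles then stay in $B_b(2\delta)$ for time $2T$ with probability tending to one. For the upper bound, some line must reach height $H(a,b)$, so Lemma A.4(b) applies.

For fixed parameters and initial state, let $\mu$ be any limit point, as $K\to\infty$, of the averaged law of $(Z_k,Z_{k+1})$ over $k<K$. Its two marginals coincide, and we denote them by $\mu(a)$. For every set $S$ of minima,

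$$\mu(S\times S^c)=\mu(S^c\times S).\tag{13}$$

We pass from steps to time as follows.

**(T)** *Suppose that $\mu(a)\to1$, uniformly over initial states and limit points. Then the expected long-run fraction of time at which all particles lie in $B_a(2\delta)$ tends to one.*

Indeed, $[\tau_0,t]$ is covered by $\lceil t/T\rceil$ steps, whose lengths have conditional second moment $O(T^2)$. Steps that start outside $E_a$ have vanishing frequency. A step that starts in $E_a$ sees a particle leave $B_a(2\delta)$ with probability $o(1)$, by Lemma A.4.

### A.6 Proof of Theorem 4.1

If (4) holds, the sequence splits into at most two subsequences, along each of which one ratio tends to zero. Parts 1 and 2 treat these.

If (4) fails, pass to a subsequence along which both ratios are bounded below. Along a further subsequence, one of the following holds.

- $\sqrt\kappa=o(\beta)$. Then $N=O(\beta)$ and $(N\kappa)^{1/3}=o(\beta)$, so $N\asymp\beta$. This is Part 3.
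- $\beta=O(\sqrt\kappa)$. Then $N=O(\sqrt\kappa)$, so $N+\beta=O((N\kappa)^{1/3})$. This is Part 4.

**Part 1: convergence when $\beta+\sqrt\kappa=o(N)$.**

Given a small $\epsilon>0$, choose a regular interval $[v,v+\ell]\subset(V_*,V_*+\epsilon)$, so short that $\Delta V\le|\nabla V|^2/\ell$ at these heights. Let $\phi$ be as in Lemma A.2.

By Lemmas A.3(a) and A.2(a), from every state we reach $\eta(\phi)\ge1/16$ within time $C\log N$ with probability $e^{-o(N)}$. This therefore happens within some time $T=e^{o(N)}$ with probability tending to one.

By Lemma A.2(b) with $R=\operatorname{osc}V$, the inequality $\eta(\phi)>1/64$ then persists for time $T$ with probability tending to one. Starting this argument at time $t-T$ gives

$$\inf_{t\ge T}\mathbb P\big(\eta_t(\phi)>1/64\big)\to1 .$$

Let $\chi$ be a smooth nondecreasing function of $V$, equal to 0 below $V_*+2\epsilon$ and to 1 above $V_*+3\epsilon$. Then $\mathcal L\chi\le C$. By (5) and (6), the long-run average of $\mathbb E[\eta(\phi)\eta(\chi)]$ is at most $C/(\kappa\epsilon)$. The long-run average of $\mathbb E\,\eta(\chi)$ thus tends to zero. Since $\epsilon$ is arbitrary, the sequence is globally convergent.

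**Part 2: convergence when $N+(N\kappa)^{1/3}=o(\beta)$.**

Condition (11) holds, and the term $C_\Theta N$ in (12) is $o(\beta)$. For a nonempty proper set $S$ of minima, put

$$H_S=\min_{a\in S,\ b\notin S}H(a,b).$$

Some component of $\{V\le H_S\}$ meets both $S$ and $S^c$. This component is covered by the two closed sets

$$\{x:\min_{a\in S}A(x,a)=0\},\qquad\{x:\min_{b\notin S}A(x,b)=0\},$$

and it meets both. By connectedness it contains a common point. By (2), there are then $a\in S$ and $b\notin S$ with $A(a,b)\le H_S-V(a)$.

All $\mu(a)$ are positive by (12). Put $u_a=V(a)+\beta^{-1}\log\mu(a)$. From (12) and (13),

$$\min_{a\in S}u_a-H_S-o(1)\le\max_{b\notin S}u_b-H_S+\delta+o(1).$$

Take for $S$ the minima with the $j$ largest values of $u$. Consecutive values of $u$ then differ by at most $\delta+o(1)$. If there are $q$ minima, eventually

$$u_a\le u_{x_*}+q\delta\le V_*+q\delta\qquad\text{for all }a.$$

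For small $\delta$, this gives $\mu(a)\to0$ whenever $a\ne x_*$. Apply (T), and then let $\delta\to0$.

**Part 3: failure when $N\asymp\beta$ and $\sqrt\kappa=o(\beta)$.**

Condition (11) holds again. Fix $\alpha>0$ with $\alpha\beta\le N\le\beta/\alpha$. We first choose an integer $q\ge10$, and then a much larger integer $m$, both depending only on $\alpha$ and $\Theta$. Put $h=(q+\frac12)/m$.

Take a Morse function on a circle whose critical points, in cyclic order, are

$$z_{-1},\ a_0,\ z_0,\ a_1,\ \dots,\ a_m,\ z_m,\ a_{m+1}.$$

Their values are

$$V(a_j)=\frac jm,\qquad V(z_j)=\frac{j+1}m+h\qquad(0\le j\le m),$$

together with $V(a_{m+1})=-1$ and $V(z_{-1})=mh+3$.

This function is admissible. It is a staircase whose top is adjacent to the global minimum, and the circle is closed by a high wall at $z_{-1}$. Label the wells by $j$, take $\delta<1/(8m)$, and put $m'=m-10$.

*Crossing several barriers.* By Lemma A.4, a particle reaches the wall during a step with probability at most $e^{-\beta(mh+1)}$. Until then we regard the circle as an interval.

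Take $[x,x']\subset(a_k,z_k)$ with $V(x)>V(a_k)+\delta$ and $V(x')-V(x)=0.9h$. Suppose that all particles start to the left of $x$. To the left of $x'$, define

$$\chi=\varpi\,e^{0.9\beta(V-V(x'))}.$$

Here $\varpi$ is a fixed smooth cutoff that vanishes to the left of $x$ and equals 1 on the part of $[x,x']$ where $V\ge V(x)+h/100$.

Where $\varpi=1$, we have $\mathcal L\chi\le-c\beta^2\chi$. Since $\kappa=o(\beta^2)$, it follows that

$$\mathcal L\chi+\kappa(\operatorname{osc}V)\chi\le C\beta^2e^{-0.8\beta h}\qquad\text{to the left of }x'.$$

By (5), a particle reaches $x'$ within time $2T$ with probability eventually at most $e^{-2\beta h/3}$. The same argument works in the other direction. By the strong Markov property, $r$ successive barriers are crossed in a given direction, within time $2T$ and before the wall is reached, with probability at most $e^{-2r\beta h/3}$.

*Upward steps.* Start in $E_{a_j}$ with $j\le m'$. Except with probability $Ce^{-6\beta h}$, the step lasts at most $2T$, no height exceeds $V(a_j)+7h$, and fewer than ten barriers are crossed in each direction. On this event $D\le8h$, and the global well is not visited.

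Apply Lemma A.2(b) to the regular interval $[V(a_j)+\frac1{8m},\,V(a_j)+\frac3{8m}]$, with $R=8h$. Its hypothesis holds because $\beta\to\infty$. Initially $\eta(\phi)=1$, whereas $\eta(\phi)=0$ on $E_{a_k}$ for $j<k\le m$. On the event above, an upward step therefore has probability at most

$$C(1+2T)\exp\Big(-\frac{c_0\alpha\beta}{4096\,(q+\frac12)}\Big).$$

If $m$ is large in terms of $q$, this is eventually at most $e^{-6\beta h}$. Together with the bound for several barriers, we obtain

$$\mathbb P(Z_{k+1}\ge j+r\mid\text{past})\le e^{-\beta h\max\{r,10\}/2}\qquad(Z_k=j\le m',\ r\ge1).\tag{14}$$

*Downward steps.* Let $1\le j\le m'$. Since $A(a_j,a_{j-1})\le h$, Lemmas A.3(b) and A.7(a) bring all heights to at most $V(a_{j-1})+\delta$ with probability at least $e^{-\beta(h+o(1))}$.

By Lemma A.4, the next label is then smaller than $j$, or equal to $m+1$, with conditional probability tending to one. By (14), the label $m+1$ has total probability at most $e^{-5\beta h}$. A downward step thus has probability at least $e^{-2\beta h}$.

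If $j>m'$, then $A(a_j,a_{m'})\le3$ for large $m$. By (12), the next label is $m'$ with probability at least $e^{-C_1\beta}$, where $C_1=4+C_\Theta/\alpha$ does not depend on $q$ or $m$.

*Balance.* For $j<m'$, apply (13) with $S=\{0,\dots,j\}$. This gives

$$\mu(j+1)\,e^{-2\beta h}\le\sum_{i\le j}\mu(i)\,e^{-\beta h\max\{j+1-i,\,10\}/2}.$$

If $\mu(i)\le e^{-\beta hi/4}$ for all $i\le j$, the right side is at most $m\,e^{-5\beta h/2}e^{-\beta h(j+1)/4}$. By induction, eventually $\mu(j)\le e^{-\beta hj/4}$ for all $j\le m'$.

The same estimate with $S=\{0,\dots,m'\}$ gives

$$\sum_{j>m'}\mu(j)\le e^{C_1\beta-\beta hm'/4}.$$

Choose $q>8C_1$ and $m\ge20$, so that $hm'/4\ge q/8>C_1$. Then $\mu(0)\to1$. By (T), the whole ensemble spends a fraction of time tending to one in $B_{a_0}(2\delta)$, where $V\ge0=V_*+1$.

**Part 4: failure when $N+\beta\le KS$, where $S=(N\kappa)^{1/3}$ and $K$ is fixed.**

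Here $N^2\le K^3\kappa$. Fix a smooth even convex function $F$ with $F''(0)>0$ and $F(y)=|y|$ for $|y|\ge1/2$. For a small $g>0$, put

$$V(x)=F(gx)\qquad\text{on }\Omega=(-1/g,\,1/g).$$

Close the circle with an arc of length 10 that carries two maxima and a minimum of value $-1$. We can arrange that $V$ is admissible, with $\|V'\|_\infty$ and $\operatorname{osc}V$ bounded independently of $g$. Below, $c$ and $C$ do not depend on $g$.

Put $x_0=1/g-g^{-1/2}$. Let $\mathcal E$ be the set of states with all particles in $[-x_0-2,\,x_0+2]$.

*Reaching $\mathcal E$.* In a state outside $\mathcal E$, some particle is within distance $2g^{-1/2}$ of one of the points $\pm x_0$. By Lemma A.3(a), a particle comes within distance 1 of that point by time 1 with probability at least $e^{-Cg^{-1/2}S}$.

Mark this particle, and condition the next $J=\lceil\log_2N\rceil$ resamplings to be favourable. Put $s=\kappa^{-3/5}$. Since $\beta Js\to0$, the drift is negligible over time $Js$. By (7) and (F), a line moves a distance 1 by time $Js$, and by the $J$-th resampling, with probability at most

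$$e^{C_\Theta N-1/(8Js)}\to0 .$$

Consider one of the $J$ successive time intervals of length $s$. If it contains no resampling, the integrals of $V$ along the marked particle and along one fixed other particle differ by at most $2\theta/\kappa$.

Near $\pm x_0$ the potential is linear. As long as the marked particle stays there, its integral agrees with a Gaussian variable of variance $g^2s^3/3$, conditionally independent of the other particle. The event thus has probability at most

$$\frac{C}{\kappa gs^{3/2}}=Cg^{-1}\kappa^{-1/10}.$$

Since $J=O(\log\kappa)$, with probability tending to one all $J$ resamplings occur by time $Js$, and the ensemble is then in $\mathcal E$. Removing the conditioning costs a factor $e^{-C_\Theta N}$. By repetition, $\mathcal E$ is reached from every state within time

$$T=e^{Cg^{-1/2}S}$$

with probability tending to one.

*Staying in $\Omega$.* Apply Proposition A.6 with $v_0=1/2$, $v_1=1$, $G=g$, $\varrho=1$ and $n=N$. We have $R\le\Lambda Kg^{2/3}$, $|V''|\le Cg^2$ on $\Omega$, and $\beta\le KS$. The hypotheses therefore hold for small $g$.

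From $\mathcal E$ we have $Y_0\le1-g^{1/2}/2$, so

$$\mathbb P(\tau_\Omega\le T)\le e^{CS}\Big[e^{-cg^{-1/6}S}+(1+\kappa RT)\,e^{-cg^{-2/3}S}\Big].$$

For a sufficiently small fixed $g$, this tends to zero.

Starting the argument at time $t-T$, we conclude that all particles lie in $\Omega$ at time $t$ with probability tending to one, uniformly in $t\ge T$ and in the initial state. On $\Omega$ we have $V\ge0=V_*+1$. This completes the proof of Theorem 4.1. $\square$
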